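# Optimal Summary Statistics for Approximate Bayesian Computation with a Finite Budget: Anchored ABC

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate Bayesian computation (ABC) keeps those simulated parameter values whose data have summary statistics close to the observed ones. Fearnhead and Prangle showed that, under quadratic loss, the posterior mean is an optimal summary as the bandwidth tends to zero. With $N$ simulations and $p$ parameters it gives an excess loss of order $N^{-4/(4+p)}$. Here we optimise the summary with the Monte Carlo error included. Under smoothness and tail conditions, we find the order of the smallest excess loss of rejection ABC over all summaries, symmetric kernels and bandwidths. It is $N^{-4/(4+p)}$ for $p\le2$, but $N^{-(p+2)/(2p+2)}$ for $p\ge3$. Thus the posterior mean does not give the optimal rate once there are three parameters, and the optimal exponent exceeds $1/2$ in every dimension. We attain the new rate with order $\log N$ functions of the posterior mean, and show that this many are needed when summaries are compared in a norm. The construction can be run from an estimated posterior mean and a pilot sample. For noisy ABC we show that no summary improves on the known rate $N^{-2/(2+p)}$.

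## 1 Introduction

### 1.1 Background

ABC is used for models that can be simulated but whose likelihood cannot be evaluated (Pritchard et al., 1999). Its accuracy depends on the summary statistics through which data sets are compared. The central result on their choice is Theorem 3 of Fearnhead and Prangle (2012). If the summary is the posterior mean then, as the bandwidth $h$ tends to zero, the ABC posterior mean achieves the smallest possible quadratic loss. Jiang et al. (2017) made this quantitative, bounding the error of the ABC posterior mean by $h$.

The limit $h\to0$ needs an infinite number of simulations, and in this limit the full data are as good as the posterior mean. The case for the posterior mean therefore rests on Monte Carlo error. Fearnhead and Prangle (2012, Section 2.4) argue that $N$ simulations and a $d$-dimensional summary give an excess loss of order $N^{-4/(4+d)}$, which favours one summary per parameter. Barber et al. (2015) prove this rate for a fixed smooth sufficient statistic with a non-zero leading bias term, and show that no sequence of bandwidths improves it. Blum (2010) and Biau et al. (2015) obtain related rates for density estimation. Li and Fearnhead (2018) give support for $d=p$ from large-data asymptotics.

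More recent work judges summaries by posterior entropy (Hoffmann and Onnela, 2022), constrains their information rate (Bansal et al., 2026), or bounds the error in learning them (Li and Tang, 2026). To our knowledge, the best accuracy that a choice of summary can give rejection ABC for a given $N$ has not been determined.

### 1.2 Rejection ABC and its Loss

Let $(\theta,Y)$ be drawn from the prior and the model, with $\theta\in\mathbb R^p$ and $\mathrm E|\theta|^2<\infty$. Let $(\theta',Y')$ be an independent copy. Write
$$m(y)=\mathrm E(\theta\mid Y=y),\qquad v(y)=\operatorname{trace}\operatorname{Var}(\theta\mid Y=y).$$

A *design* consists of a measurable summary $S$ with values in some $\mathbb R^d$, a kernel $K:\mathbb R^d\to[0,1]$ with $K(x)=K(-x)$, and a bandwidth $h>0$. The *ball kernel* is the indicator of the Euclidean unit ball. Put
$$\alpha(y,y')=K\big(\{S(y')-S(y)\}/h\big),\qquad a(y)=\mathrm E\,\alpha(y,Y'),\qquad \bar a=\mathrm E\,a(Y).$$

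Given observed data $y$, rejection ABC simulates $N$ independent copies $(\theta_i,Y_i)$ of $(\theta,Y)$, and keeps $\theta_i$ with probability $\alpha(y,Y_i)$. The estimate $\hat\theta_N$ is the average of the $M$ values kept, or a fixed default $\theta_*$ if $M=0$. The exact ABC posterior mean is $\hat\theta_\infty=\mathrm E\{\alpha(y,Y')\theta'\}/a(y)$, or $\theta_*$ if $a(y)=0$.

Fearnhead and Prangle use the loss $(\theta-\hat\theta)^TA(\theta-\hat\theta)$, with $A$ positive definite. Replacing $\theta$ by $A^{1/2}\theta$ preserves our conditions, so we take $A=I$. The expected loss is then $\mathrm E\,v(Y)+R_N$, where
$$R_N=\mathrm E|\hat\theta_N-m(Y)|^2,\qquad 1\le N\le\infty,$$
is the *excess loss*.

Fix $y$ and a vector $x$, and let $b=\hat\theta_\infty-x$. Let $\sigma^2$ be the trace of the ABC posterior variance. Then
$$\mathrm E(|\hat\theta_N-x|^2\mid Y=y,M)=\begin{cases}|b|^2+\sigma^2/M,&M\ge1,\\ |\theta_*-x|^2,&M=0.\end{cases}\tag{1}$$
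Let $Q$ be the ABC posterior expectation of $|\theta|^2$, with $Q=0$ if $a=a(y)=0$. As $M$ is binomial, $\Pr(M=0)\le1/(Na)$ and $\mathrm E(1/M;M\ge1)\le2/(Na)$. Hence, for $N\le\infty$,
$$\mathrm E(|\hat\theta_N-x|^2\mid Y=y)\le|b|^2+\frac{|\theta_*-x|^2+2Q}{Na}\qquad(a>0).\tag{2}$$
We also have the cruder bound
$$\mathrm E(|\hat\theta_N-x|^2\mid Y=y)\le2(|x|^2+|\theta_*|^2+Q).\tag{3}$$

### 1.3 Approach and Outline

We let the summary depend on $N$, as the bandwidth already does. A window of width $h$ around the posterior mean has probability of order $h^p$ and bias of order $h^2$. The bias can be cancelled by also accepting a suitable set of more distant data sets, of probability only of order $h^{p+2}$. One small pool of such data sets, which we call *anchors*, can serve all the windows at once.

Acceptance is symmetric, so inference will be poor when the observed data set is itself an anchor. We therefore exchange a squared bias of order $h^4$ for a failure probability of order $h^{p+2}$. This is a gain exactly when $p\ge3$, and we show that no design does better.

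Section 2 states the optimal rates and proves the lower bounds. Section 3 gives the construction, together with a version based on a pilot sample. Section 4 checks our conditions in examples, and Section 5 discusses limitations. The longer proofs are in the Appendix.

## 2 Accuracy of ABC with a Finite Budget

### 2.1 Regularity Conditions

The first condition is stated for a general $p$-dimensional statistic $X=X(Y)$, as we will also apply it to estimates of $m(Y)$.

**Condition 1.** We have $X=G(U)$, where $U$ has a positive $C^1$ density $g$ on an open set $\Omega\subset(0,1)^p$, and $G:\Omega\to\mathbb R^p$ is an injective $C^2$ map with invertible Jacobian $\nabla G$. Let
$$\delta(u)=\operatorname{dist}(u,\Omega^c),\qquad q(u)=|G(u)|^2+\mathrm E(|\theta|^2\mid U=u).$$

- (i) For some $k\ge1$, each of $|\nabla\log g|$, $\|\nabla G\|$, $\|(\nabla G)^{-1}\|$, $\|\nabla^2G\|$ and $q$ is at most $\delta^{-k}$.
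- (ii) $\int_\Omega q(u)\,\mathrm du<\infty$, and $1/\delta(U)$ has finite moments of all orders.

**Condition 2.** There are $v_0>0$ and an open ball $B\subset G(\Omega)$ such that $v(y)\ge v_0$ whenever $m(y)\in B$.

The norms are operator norms. Since $\delta\le1/2$, constant factors in (i) can be absorbed by increasing $k$. Informally, Condition 1 asks for a smooth density with light tails, and Condition 2 asks that the data leave some uncertainty about $\theta$.

Throughout Section 2 both conditions are assumed, with $X=m(Y)$. We write $c$ and $C$ for positive constants that may depend on the model, $\theta_*$, $X$, $G$ and $k$, but not on $N$ or the design.

### 2.2 The Best Attainable Accuracy

Our main result gives the best accuracy both for a given acceptance rate and for a given number of simulations.

**Theorem 1.** *Let*
$$\beta=\max\Big\{\frac4p,\;1+\frac2p\Big\},\qquad \gamma=\frac{\beta}{1+\beta}=\max\Big\{\frac4{4+p},\;\frac{p+2}{2p+2}\Big\}.$$
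*Then, with infima taken over all designs:*

- *(i) $c\,\epsilon^\beta\le\inf\{R_\infty:\bar a\ge\epsilon\}\le C\epsilon^\beta$ for all $0<\epsilon\le1$;*
- *(ii) $cN^{-\gamma}\le\inf R_N\le CN^{-\gamma}$ for all $N\ge2$.*

*The upper bounds are attained by the ball kernel and a summary that is a deterministic function of $m(y)$. Its dimension is at most $C\log(2/\epsilon)$ in (i), and at most $C\log N$ in (ii).*

The upper bounds are proved in Section 3.2. The lower bounds use only that $\alpha$ is symmetric with values in $[0,1]$, so they also cover ABC with any distance between data sets and a fixed threshold. They rest on two lemmas, the first of which says that symmetry forces a bias.

**Lemma 1.** *Let $b(y)=\hat\theta_\infty-m(y)$. For every symmetric $\alpha$,*
$$\mathrm E\{a(Y)|b(Y)|\}\ge c\,T,\qquad\text{where }T=\mathrm E\{a(Y)^{1+2/p}\}.$$

**Proof:** See Appendix A.

**Lemma 2.** *There are $v_1>0$ and a ball $B_0$ with $\Pr(X\in B_0)>0$ such that, for any acceptance function $\alpha$ and any $y$ with $m(y)\in B_0$,*
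$$\mathrm E(|\hat\theta_N-m(y)|^2\mid Y=y,M)\ge v_1/(1+M).$$

**Proof:** Take a closed ball $B_0\subset B$ of positive radius that does not contain $\theta_*$. Let $v_1$ be the least of $v_0$, $\operatorname{dist}(B_0,B^c)^2$ and $\operatorname{dist}(B_0,\theta_*)^2$. For $x\in B_0$ and every $y'$,
$$\mathrm E(|\theta'-x|^2\mid Y'=y')=v(y')+|m(y')-x|^2\ge v_1.$$
So $|b|^2+\sigma^2\ge v_1$, and the result follows from (1). $\Box$

**Proof of the lower bounds in Theorem 1:** Write $a=a(Y)$. For $\bar a>0$ define $J=T^2/\mathrm E a^2$. Lemma 1 and the Cauchy–Schwarz inequality give $R_\infty\ge cJ$.

For finite $N$ we have $\Pr(M\ge1\mid Y)\ge Na/(1+Na)$. So (1) and the Cauchy–Schwarz inequality give
$$\{\mathrm E(a|b|)\}^2\le R_N\,(\mathrm Ea^2+\bar a/N).$$
If $N\bar a\ge1$ then $\bar a/N\le\bar a^2\le\mathrm Ea^2$. Also, by Lemma 2,
$$R_N\ge v_1\mathrm E\{(1+M)^{-1};X\in B_0\}\ge v_1\Pr(X\in B_0)^2/\mathrm E(1+M).$$
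We have shown that
$$R_\infty\ge cJ,\qquad R_N\ge\frac{c}{1+N\bar a},\qquad R_N\ge cJ\ \text{ if }N\bar a\ge1.\tag{4}$$

If $p\ge2$ then $a^2\le a^{1+2/p}$, so $J\ge T\ge\bar a^{1+2/p}$. If $p=1$ then $\mathrm Ea^2\le T^{2/3}$, so $J\ge T^{4/3}\ge\bar a^4$. In both cases $J\ge\bar a^\beta$, which gives (i).

For (ii), if $N\bar a<1$ then $R_N\ge c$. Otherwise $R_N\ge c\max\{\bar a^\beta,1/(N\bar a)\}\ge cN^{-\gamma}$. $\Box$

### 2.3 Comparison with the Posterior Mean

The next result shows that, for $p\ge3$, Theorem 1 is a strict improvement on using the posterior mean as the summary, however the bandwidth is tuned.

**Theorem 2.**

- *(i) If $\sup_ya(y)\le L\bar a$ with $L\ge1$, then $R_\infty\ge c\,\bar a^{4/p}/L$ and $R_N\ge cN^{-4/(4+p)}/L$.*
- *(ii) Fix a summary that has a bounded density, and an integrable kernel that is bounded away from zero near the origin. Then (i) applies with $L$ independent of $h$. This includes $S=m$.*
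- *(iii) For $S=G^{-1}\circ m$, the ball kernel and small $h$, we have $\bar a\ge ch^p$ and $R_N\le Ch^4+C/(Nh^p)$ for all $N\le\infty$.*

**Proof:** In (i) we have $\mathrm Ea^2\le L\bar a^2$ and $T\ge\bar a^{1+2/p}$. So $J\ge\bar a^{4/p}/L$, and we conclude from (4) as before.

In (ii), $a(y)$ is at most a constant times $\min(1,h^d)$. Take a cube that contains $S(Y)$ with probability at least $1/2$. Divide it into $O(\max\{1,h^{-d}\})$ cells, small enough that $\alpha$ is bounded below for two summaries in the same cell. The Cauchy–Schwarz inequality, applied to the cell probabilities, shows that $\bar a$ is at least a constant times $\min(1,h^d)$. The density of $m(Y)$ is bounded by (9) in Appendix A.

For (iii), see Appendix E. $\Box$

One might expect every summary beyond the first $p$ to add to the Monte Carlo error. In fact the optimal rate requires their number to grow.

**Theorem 3.** *Let $p\ge3$, and let $K$ be the indicator of the unit ball of any norm on $\mathbb R^d$. Then*
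$$R_N\ge c\,5^{-d}N^{-\gamma_0},\qquad \gamma_0=\frac{(p+2)(p+4)}{3p^2+8p+8}<\gamma .$$
*In particular, a sequence of such designs with $R_N=O(N^{-\gamma})$ has $d\ge c\log N$ for all large $N$.*

**Proof:** A ball of radius $h$ is covered by $5^d$ balls of radius $h/2$. So, for each $y$, some ball of radius $h/2$ contains $S(Y)$ with probability at least $5^{-d}a(y)$. Any two data sets with summaries in this ball accept each other. Hence $T\ge\{5^{-d}a(y)\}^{2+2/p}$, and so $\sup a\le5^dT^{p/(2p+2)}$.

Since $\mathrm Ea^2\le(\sup a)^{1-2/p}\,T$, we get
$$J\ge5^{-d}\,T^{(p+4)/(2p+2)}\ge5^{-d}\,\bar a^{\beta_0},\qquad\beta_0=\Big(1+\frac2p\Big)\frac{p+4}{2p+2}<\beta.$$
Now apply (4), noting that $\gamma_0=\beta_0/(1+\beta_0)$. $\Box$

### 2.4 Comparison with Noisy ABC

To obtain a calibrated posterior, Fearnhead and Prangle (2012) replace $S(y)$ by $s_{\rm obs}=S(y)+hx$, where $x$ has density proportional to an integrable kernel $K$. They derive the rate $N^{-2/(2+p)}$ for the posterior mean. For this algorithm no other summary gives a better rate.

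**Theorem 4.** *For noisy ABC, $cN^{-2/(2+p)}\le\inf R_N\le CN^{-2/(2+p)}$. The upper bound is attained by $S=G^{-1}\circ m$ and the ball kernel.*

**Proof:** Let $\tilde a$ be the acceptance probability given $s_{\rm obs}$. By Bayes' theorem and the symmetry of $K$, the law of $Y$ given $s_{\rm obs}$ has density at most $1/\tilde a$ with respect to the marginal law of $Y$. So $X$ has conditional Lebesgue density at most $C/\tilde a$. Its conditional mean squared distance from any point is therefore at least $c\,\tilde a^{2/p}$. As $\hat\theta_N$ is independent of $Y$ given $s_{\rm obs}$, we have $R_N\ge c\,\mathrm E\tilde a^{2/p}$.

Now apply Lemma 2 conditionally on $s_{\rm obs}$, followed by Jensen's inequality. Together with the previous bound this gives
$$R_N\ge c\,\mathrm E\{\tilde a^{2/p}+(1+N\tilde a)^{-1};X\in B_0\}\ge cN^{-2/(2+p)}.$$
For the upper bound, see Appendix E. $\Box$

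## 3 Anchored ABC

In this section $X$ is any statistic satisfying Condition 1, and $\Delta^2=\mathrm E|X-m(Y)|^2$. We call $u=G^{-1}(X(y))$ the *position* of the data set $y$. We first define a symmetric rule for matching data sets, and then express it through a summary statistic.

Making local weights reproduce linear functions is a familiar way to reduce bias in kernel regression. It can be done by shifting the window or the design points (Müller and Song, 1993; Mammen and Marron, 1997; Choi et al., 2000), or by tilting the weights (Hall and Presnell, 1999). Noh et al. (2017) reduce bias through a metric chosen for each query point, and in ABC the regression correction of Beaumont et al. (2002) has a similar purpose. These methods treat the query point differently from the sample. Here the cancellation must come from a single summary, applied to observed and simulated data alike.

### 3.1 The Matching Rule

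We need a window that can be described by few coordinates. The following uses the random Fourier features of Rahimi and Recht (2007).

**Lemma 3.** *For $h<1/2$ there are $n\le C\log(1/h)$ and $\omega_1,\dots,\omega_n\in\mathbb R^p$ such that $\phi(t)=n^{-1}\sum_i\cos(\omega_i^Tt)$ satisfies*
$$\phi(t)\ge\tfrac12\ \text{ if }|t|\le h/(24p),\qquad\phi(t)\le\tfrac14\ \text{ if }h\le|t|\le\sqrt p.$$

**Proof:** Draw the $\omega_i$ independently and uniformly from $[-12\sqrt p/h,12\sqrt p/h]^p$. Then $\phi(0)=1$ and $\phi$ is $(12p/h)$-Lipschitz, which gives the first claim.

For $|t|\ge h$, $\mathrm E\phi(t)$ is a product of sinc functions, one of which has modulus at most $1/12$. By Hoeffding's inequality, $\Pr\{\phi(t)>1/6\}\le\exp(-n/288)$. The annulus $h\le|t|\le\sqrt p$ has a net of mesh $h/(144p)$ with $O(h^{-p})$ points. A union bound over the net and the Lipschitz property give the second claim. $\Box$

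The *window* is $W=\{t:|t|\le h,\ \phi(t)\ge3/8\}$. It is symmetric and contains the ball of radius $h/(24p)$, so its volume $|W|$ is of exact order $h^p$. Define
$$s=3k(p+2),\qquad\delta_h=h^{1/(2s)},\qquad\Omega_h=\{u:\delta(u)\ge\delta_h\},$$
$$\eta(u)=C_1h^{p+2}\delta(u)^{-s}\,\mathbb I\{\delta(u)\ge\delta_h/2\},$$
where $C_1$ is fixed in Lemma 5. For small $h$ we have $\eta\le C_12^sh^{p+3/2}\le h^{p+1}$.

Give each data set, observed or simulated, an independent *mark* $\xi$, uniform on $(0,1]$. A data set at position $u$ is an *anchor* if $\xi\le\eta(u)$, and is *ordinary* otherwise. An anchor has a type $j\in\{1,\dots,2p\}$ and a level $\tau\in(0,1]$, defined by $2p\xi/\eta(u)=j-1+\tau$.

Let $e_1,\dots,e_{2p}$ be the coordinate vectors and their negatives, and put
$$r(u)=\frac{\delta(u)^{3k}}{8p},\qquad\ell_j(u,u')=1-\Big\{\frac{8p}{r(u)}\Big\}^2\Big|u'-u-\frac{r(u)}2e_j\Big|^2.$$
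The positive part $\ell_j^+(u,\cdot)$ is a bump lying within distance $r(u)$ of $u$, in direction $e_j$. Its size does not depend on $h$.

Finally, let $\lambda=(\lambda_1,\dots,\lambda_{2p})$ be a measurable function of $u$ that is a probability vector on $\Omega_h$ and zero elsewhere. The matching rule is:

- (a) ordinary data sets at $u$ and $u'$ match if $u'-u\in W$;
- (b) any two anchors match;
- (c) an ordinary data set at $u$ matches an anchor at $u'$, of type $j$ and level $\tau$, if $\tau\le\lambda_j(u)\ell_j(u,u')$.

A simulation is accepted when it matches the observed data. Thus an ordinary data set at $u$ accepts a simulation at $u'$ with probability
$$w(u,u')=\{1-\eta(u')\}\mathbb I(u'-u\in W)+\frac{\eta(u')}{2p}\sum_j\lambda_j(u)\ell_j^+(u,u').$$
Its overall acceptance probability is $a(u)=\mathrm E\,w(u,U)$. The mean of the accepted values of $X$ is $G(u)+\rho(u)$, where
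$$\rho(u)=\frac{F(u)+\sum_j\lambda_j(u)V_j(u)}{a(u)}$$
and
$$\begin{aligned}F(u)&=\mathrm E\big[\{1-\eta(U)\}\,\mathbb I(U-u\in W)\,\{G(U)-G(u)\}\big],\\ V_j(u)&=(2p)^{-1}\,\mathrm E\big[\eta(U)\,\ell_j^+(u,U)\,\{G(U)-G(u)\}\big].\end{aligned}\tag{5}$$

**Lemma 4.** *For small $h$, every $\lambda$ and every $N\le\infty$, the matching rule has $\bar a\ge ch^p$ and*
$$R_N\le4\int_{\Omega_h}|\rho|^2g\,\mathrm du+10\Delta^2+Ch^{p+2}+\frac C{Nh^p}.\tag{6}$$
*The same holds if there are no anchors ($\eta=0$) and $W$ is the ball of radius $h$.*

**Proof:** See Appendix B.

The next lemma shows that there are enough anchors to remove the first term of (6).

**Lemma 5.** *There is a $C_1$, depending only on $p$ and $k$, such that for small $h$ and all $u\in\Omega_h$ the vector $-F(u)$ lies in the convex hull of $V_1(u),\dots,V_{2p}(u)$.*

**Proof:** See Appendix C.

For $u\in\Omega_h$, let $\lambda^*(u)$ be the probability vector of least norm among those minimising $|F+\sum_j\lambda_jV_j|$. It is a measurable function of $F$ and the $V_j$, being the limit as $t\downarrow0$ of the unique minimiser of $|F+\sum_j\lambda_jV_j|^2+t|\lambda|^2$. By Lemma 5, the choice $\lambda=\lambda^*$ gives $\rho=0$ on $\Omega_h$.

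### 3.2 The Summary Statistics

Let $\Phi(u)\in\mathbb R^{2n}$ have components $n^{-1/2}\cos(\omega_i^Tu)$ and $n^{-1/2}\sin(\omega_i^Tu)$. Then $|\Phi|=1$ and $\Phi(u)^T\Phi(u')=\phi(u'-u)$.

For an anchor $(u',j,\tau)$, form the vector consisting of $\tau$ followed by $2p$ blocks of length $p+2$. The $j$th block is $(1,u',|u'|^2)$ and the others are zero. The quantity $\lambda_j(u)\ell_j(u,u')-\tau$ is the inner product of this vector with a non-zero vector that depends only on $u$. Scale the two vectors to unit length, and call them $\Gamma(u',j,\tau)$ and $\Lambda(u)$. Rule (c) becomes $\Lambda^T\Gamma\ge0$.

For $0<\kappa\le1/4$ define
$$S=\begin{cases}\big(\Phi(u),\ 0,\ \kappa\Lambda(u)\big)&\text{for an ordinary data set},\\[2pt] \big(\mathbf 0,\ (1/4-2\kappa^2)^{1/2},\ \kappa\Gamma(u,j,\tau)\big)&\text{for an anchor}.\end{cases}\tag{7}$$
This has dimension $2n+2p(p+2)+2=O(\log(1/h))$. We accept when $|S-S'|^2\le5/4$. After rescaling $S$, this is the ball kernel with bandwidth $h$.

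The random marks can be replaced by distant digits of the position, in the spirit of Dvoretzky et al. (1951).

**Lemma 6.** *Let $X=m(Y)$ and $\lambda=\lambda^*$. Fix a small $h$ and $N\le\infty$. In (7), take $\kappa=1/\nu$ and use the mark $\xi_\nu(u)=1-\operatorname{frac}(\nu u_1)$. For all sufficiently large $\nu$, the resulting design has $\bar a\ge ch^p$ and*
$$R_N\le Ch^{p+2}+C/(Nh^p).$$

**Proof:** See Appendix D.

**Proof of the upper bounds in Theorem 1:** A constant summary has $\bar a=1$ and bounded $R_N$, so we need only consider small $\epsilon$ and large $N$. For $p\ge2$ use Lemma 6, with $h=(\epsilon/c)^{1/p}$ for (i) and $h=N^{-1/(2p+2)}$ for (ii). For $p=1$ use Theorem 2(iii), with $h=\epsilon/c$ and $h=N^{-1/5}$ respectively. $\Box$

### 3.3 What if the Posterior Mean is Unknown?

In semi-automatic ABC the posterior mean is replaced by a regression estimate $X$, fitted to separate simulations. We can do the same, treating the fitted function as fixed. Given $X$, $G$ and $k$, the only unknown quantities in the matching rule are the expectations (5). Algorithm 1 estimates them from a pilot sample.

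---

**Algorithm 1: Anchored ABC**

**Input:** Observed data $y$, a statistic $X(\cdot)$ with its $G$ and $k$, and an integer $N$.

**Initialise:** Set $h=N^{-1/(2p+2)}$. Simulate $N$ pilot data sets, and let $\hat F$ and $\hat V_j$ be the sample averages corresponding to (5). Define $\hat\lambda$ in the same way as $\lambda^*$, using these averages. Draw a mark for $y$.

**Iterate:** For $i=1,\dots,N$:

1. Simulate $(\theta_i,Y_i)$ and a mark.
2. Keep $\theta_i$ if $Y_i$ matches $y$ under rules (a)–(c), with $\lambda=\hat\lambda$.

**Output:** The values kept, and $\hat\theta_N$.

---

**Theorem 5.** *Let $p\ge2$ and let $X$ satisfy Condition 1. For large $N$, Algorithm 1 has*
$$R_N\le10\,\mathrm E|X-m(Y)|^2+CN^{-(p+2)/(2p+2)}.$$
*If $X=m(Y)$, then also $\mathrm E(|\hat\theta_N-m(y)|^2\mid Y=y)=O(N^{-(p+2)/(2p+2)})$ for each fixed $y$ with $m(y)\in G(\Omega)$.*

**Proof:** Fix $u\in\Omega_h$, and let $D=|\hat F-F|+\sum_j|\hat V_j-V_j|$. Comparing $\hat\lambda$ with $\lambda^*$ gives $|F+\sum_j\hat\lambda_jV_j|\le2D$.

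By (8) in Appendix A, wherever an integrand in (5) is non-zero we have $|G(U)-G(u)|\le1$ and $g(U)\le e\,g(u)$. Also $\eta\le h^{p+1}$. So each integrand has second moment at most $Cg(u)h^p$, and $\mathrm ED^2\le Cg(u)h^p/N$. By (10) in Appendix B, $a(u)\ge cg(u)h^p$, and hence
$$\mathrm E|\rho(u)|^2\le C/\{Ng(u)h^p\}.$$
Apply Lemma 4 conditionally on the pilot sample. As $\Omega$ has volume at most 1, the first claim follows.

For fixed $y$, the position $u$ lies in $\Omega_h$ for all small $h$. If $y$ is ordinary then $b=\rho(u)$ and $Q\le\delta(u)^{-2k}$, so (2) gives a loss of order $1/(Nh^p)$. It is an anchor with probability $\eta(u)=O(h^{p+2})$. In that case its loss is bounded, by (3) and (12) in Appendix B, because $\mathrm E\{q(U)\mid\text{anchor}\}\le C\,\mathrm E\,\delta(U)^{-k-s}$. $\Box$

The second claim shows that the faster rate also holds for fixed observed data, which is the setting of the earlier rates quoted in Section 1.1.

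## 4 Examples

### 4.1 Checking the Conditions

Suppose $m(Y)=G_0(Z)$, where $G_0$ is an injective $C^2$ map with invertible Jacobian, and $Z$ has a positive $C^1$ density $f_Z$ on $\mathbb R^p$ with all moments finite. Suppose also that
$$|\nabla\log f_Z|,\quad\|\nabla G_0\|,\quad\|(\nabla G_0)^{-1}\|,\quad\|\nabla^2G_0\|,\quad\mathrm E(|\theta|^2\mid Z=z)$$
are all at most $C(1+|z|)^l$, for some $l\ge1$. Then Condition 1 holds.

To see this, take $\Omega=(0,1)^p$ and define $U$ by
$$Z_i=(1-U_i)^{-1/(2l)}-U_i^{-1/(2l)}.$$
The derivative of this map is bounded below, and its first two derivatives are bounded by powers of $1/\delta$. Moreover $1+|Z|$ is of exact order $\delta(U)^{-1/(2l)}$. This gives part (i) and the moments in part (ii). Finally $q\le C\delta^{-1/2}$, which is integrable.

### 4.2 The Gaussian Linear Model

With a non-degenerate Gaussian prior, Gaussian errors and a design matrix of rank $p$, the posterior mean is a non-degenerate Gaussian vector and $v$ is a positive constant. Both conditions hold, with $Z=m(Y)$. Here $m(Y)$ is a sufficient statistic of dimension $p$. Even so, by Theorems 1 and 2, it does not give the optimal rate when $p\ge3$.

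### 4.3 A Bounded Prior

Let the prior be supported on a convex body, such as a box, with a density bounded above and away from zero there. Let $Y\mid\theta\sim N(\theta,I)$, and take $Z=Y$ and $G_0=m$. Then $\nabla\log f_Y(y)=m(y)-y$. The first two derivatives of $m$ are the second and third posterior cumulants, which are bounded.

A ball of radius $1/(1+|y|)$, centred at a maximiser of $\theta^Ty$ over the body, has prior mass at least $c(1+|y|)^{-p}$. So the posterior density is at most $C(1+|y|)^p$. As the support is bounded, a bound of the same form holds for every one-dimensional marginal. Hence the eigenvalues of $\nabla m(y)=\operatorname{Var}(\theta\mid y)$ are at least $c(1+|y|)^{-2p}$. In particular $m$ is injective, and both conditions hold.

Table 1 shows the exponents that apply in these examples.

| $p$ | 1 | 2 | 3 | 5 | 10 | 50 |
|---|---|---|---|---|---|---|
| Noisy ABC, best summary (Theorem 4) | 0.667 | 0.500 | 0.400 | 0.286 | 0.167 | 0.038 |
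| Best fixed summary with bounded density (Theorem 2) | 0.800 | 0.667 | 0.571 | 0.444 | 0.286 | 0.074 |
| Best summary (Theorem 1) | 0.800 | 0.667 | 0.625 | 0.583 | 0.545 | 0.510 |

*Table 1: Exponent of $1/N$ in the excess loss.*

## 5 Discussion

Once Monte Carlo error is counted, the posterior mean still contains all the information needed for the optimal rate. For $p\ge3$, however, closeness of posterior means is not the best criterion for acceptance. The better criterion changes a typical ABC sample very little: for an ordinary data set in $\Omega_h$, anchors account for a proportion $O(h)$ of the acceptances.

Our results concern rates. The constants depend on $p$ and on the model and may be large, and we make no claim about performance at moderate $N$. Nor does Theorem 5 claim that ABC improves on the regression estimate from which it starts.

Unlike the limiting result of Fearnhead and Prangle, our upper bound needs some control of the edge of the distribution of $m(Y)$. To see why, suppose that $m(Y)$ is uniform on the unit ball and $v\ge v_0$, and let $t=N^{-2/(p+5)}$. With probability at least $ct$, the point $x=m(y)$ is within $t$ of the sphere and at least $1/2$ from $\theta_*$. The cap of height $4t$ around $x$ has probability $O(t^{(p+1)/2})$. If $a(y)$ exceeds twice this probability, then $|b(y)|\ge t$. Otherwise the argument of Lemma 2 gives a loss of at least $c/(1+Nt^{(p+1)/2})\ge ct^2$. So every design has $R_N\ge cN^{-6/(p+5)}$, which is slower than $N^{-\gamma}$ when $p\ge6$.

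The lower bounds in Theorem 1 are for symmetric acceptance with proposals from the prior. They do not cover regression corrections, importance sampling, or bandwidths that depend on the observed data. Symmetry cannot be dropped. If the observed data set is always treated as ordinary, the proof of Lemma 4 replaces $h^{p+2}$ in (6) by an arbitrarily high power of $h$. With $X=m(Y)$ and $\lambda=\lambda^*$, any exponent below 1 is then attainable.

We leave open the best rate for summaries of bounded dimension. For $p\ge3$, fixed $d\ge p$ and the ball kernel, Theorems 2 and 3 place its exponent between $4/(4+p)$ and $\gamma_0$.

## Appendix

### Appendix A: Local Estimates and Proof of Lemma 1

Write $\delta=\delta(u)$, and suppose $|u'-u|\le\delta^{2k}$. Then $\delta^2\le\delta/2\le\delta(u')\le3\delta/2$. So the quantities in Condition 1(i) are at most $\delta^{-2k}$ throughout this ball. Put $z(u,u')=\nabla G(u)^{-1}\{G(u')-G(u)\}$. Taylor's theorem gives
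$$\begin{aligned}\max\big\{|\log g(u')-\log g(u)|,\ |G(u')-G(u)|\big\}&\le\delta^{-2k}|u'-u|\le1,\\ |z(u,u')-(u'-u)|&\le\delta^{-3k}|u'-u|^2.\end{aligned}\tag{8}$$
These bounds apply when $|u'-u|\le r(u)$. For small $h$ they also apply when $u\in\Omega_h$ and $|u'-u|\le2h$, since $\delta_h^{-2k}h\to0$.

Restricting the integral $\mathrm E\,\delta(U)^{-i}$ to this ball shows that $g(u)\delta^{2kp-i}$ is bounded, for every $i$. The density $f$ of $X$ satisfies $f(G(u))\le g(u)\delta^{-kp}$, and $|G(u)|^2\le\delta^{-k}$. Writing $\langle x\rangle=(1+|x|^2)^{1/2}$, we obtain
$$f(x)\le C\langle x\rangle^{-3p}.\tag{9}$$

We now prove Lemma 1. Let
$$\psi(x)=x/\langle x\rangle,\qquad\Psi(x,x')=\{\psi(x')-\psi(x)\}^T(x'-x).$$
The Jacobian of $\psi$ is symmetric, with eigenvalues at least $\langle x\rangle^{-3}$. Integrating it along the part of the segment from $x'$ to $x$ that lies within distance 1 of $x'$ gives
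$$\Psi(x,x')\ge\frac{\min(|x-x'|^2,1)}{8\langle x'\rangle^3}.$$

So $\Psi(x,X')\le t^2$ implies either $8\langle X'\rangle^3t^2\ge1$, or $|X'-x|\le\min(1,8\langle x\rangle^{3/2}t)$. By (9), $\mathrm E\langle X'\rangle^{3p/2}<\infty$, so the first event has probability at most $Ct^p$ by Markov's inequality. By (9) again, the second has probability at most $Ct^p\langle x\rangle^{3p/2-3p}$. Hence
$$\Pr\{\Psi(x,X')\le t^2\}\le Ct^p\qquad\text{for all }x\text{ and }t>0.$$
As $0\le\alpha\le1$, it follows that
$$\mathrm E\{\alpha(y,Y')\Psi(m(y),X')\}\ge t^2\{a(y)-Ct^p\}.$$
Choosing $Ct^p=a(y)/2$ and averaging over $y$ gives $\mathrm E\{\alpha(Y,Y')\Psi(X,X')\}\ge cT$.

On the other hand, $\mathrm E\{\alpha(y,Y')\theta'\}=\mathrm E\{\alpha(y,Y')X'\}$. Exchanging $Y$ and $Y'$, as in the usual Dirichlet form identity for a reversible chain, gives
$$\mathrm E\{\alpha(Y,Y')\Psi(X,X')\}=-2\,\mathrm E\{\alpha(Y,Y')\psi(X)^T(X'-X)\}=-2\,\mathrm E\{a(Y)\psi(X)^Tb(Y)\}.$$
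Since $|\psi|\le1$, this is at most $2\,\mathrm E(a|b|)$. $\Box$

### Appendix B: Proof of Lemma 4

We have $R_N\le2\Delta^2+2\,\mathrm E|\hat\theta_N-X|^2$. We split the last expectation into three parts, according to the observed data set.

**Ordinary, with position in $\Omega_h$.** By (8), $\eta\le h^{p+1}$ and $|W|\ge ch^p$, we have
$$a(u)=\{1+o(1)\}\,g(u)|W|,\qquad\int_{\Omega_h}w(u,u')\,\mathrm du\le|W|+h^{p+1},\tag{10}$$
uniformly in $u\in\Omega_h$, $u'$ and $\lambda$. The first relation gives $\bar a\ge\int_{\Omega_h}(1-\eta)ag\ge ch^p$.

For a function $H$, write $\bar H(u)=\mathrm E\{w(u,U)H(U)\}/a(u)$. For $H\ge0$ and small $h$, Fubini's theorem and (10) give
$$\int_{\Omega_h}\bar Hg\le2\int_\Omega Hg,\qquad\int_{\Omega_h}\bar H\le C\int_\Omega H.\tag{11}$$
The second inequality also uses $g(u')\le e\,g(u)$ whenever $w(u,u')>0$.

Apply (2) with $x=G(u)$. Then $b=\rho+\bar\zeta$, where $\zeta(u)=\mathrm E\{m(Y)-X\mid U=u\}$. By Jensen's inequality and (11),
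$$\int_{\Omega_h}|b|^2g\le2\int_{\Omega_h}|\rho|^2g+4\Delta^2.$$
Since $Q\le\bar q$, (10) and (11) show that the second term in (2) contributes at most
$$\frac C{Nh^p}\int_{\Omega_h}(1+q+\bar q)\,\mathrm du\le\frac C{Nh^p}.$$

**Anchor.** An anchor at $u'$ accepts all anchors. It accepts an ordinary data set at $u$ only if $|u'-u|\le r(u)$, and then $\delta(u)\ge\delta(u')/2$. Therefore
$$Q\le\mathrm E\{q(U)\mid\text{anchor}\}+2^k\delta(u')^{-k}.\tag{12}$$
By (3), the contribution of this case is at most
$$C\,\mathrm E\{\delta(U)^{-k};\text{anchor}\}=C\,\mathrm E\{\eta(U)\delta(U)^{-k}\}\le Ch^{p+2}\,\mathrm E\,\delta(U)^{-k-s}\le Ch^{p+2}.$$

**Ordinary, with position outside $\Omega_h$.** Call this event $\mathcal E$. Here $\lambda=0$. So the observed data set accepts only ordinary data sets within distance $h$, and it accepts all ordinary data sets within distance $h/(24p)$.

We use a covering argument familiar from kernel regression (Devroye and Wagner, 1980). Fix an ordinary data set $y'$ at $u'$. Cover the ball of radius $h$ about $u'$ by at most $C$ cubes of diameter $h/(24p)$. On $\mathcal E$, if $U$ lies in one of these cubes, then $a(Y)$ is at least the probability that a data set is ordinary and lies in that cube. So each cube contributes at most 1 to
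$$\mathrm E\{\alpha(Y,y')/a(Y);\ \mathcal E,\ a(Y)>0\}.$$
This expectation is therefore at most $C$. It is zero unless $\delta(u')\le\delta_h+h\le2\delta_h$.

By Fubini's theorem, $\mathrm E(Q;\mathcal E)\le C\,\mathrm E\{q(U);\delta(U)\le2\delta_h\}$. By (3), the contribution of $\mathcal E$ is at most $C\,\mathrm E\{\delta(U)^{-k};\delta(U)\le2\delta_h\}$. This is $O(h^i)$ for every $i$, by Condition 1(ii).

Adding the three parts proves (6). If $\eta=0$ and $W$ is the ball, the second part is absent and the others are unchanged. $\Box$

### Appendix C: Proof of Lemma 5

Fix $u\in\Omega_h$, and write $\delta=\delta(u)$ and $r=r(u)$. Since $W$ is symmetric, $\int_Wt\,\mathrm dt=0$, so
$$\nabla G(u)^{-1}F(u)=\int_W\big[\{1-\eta(u+t)\}g(u+t)z(u,u+t)-g(u)t\big]\,\mathrm dt.$$
By (8), the integrand has norm at most
$$g(u+t)|z-t|+\big\{h^{p+1}g(u+t)+|g(u+t)-g(u)|\big\}|t|\le8g(u)\delta^{-3k}h^2.$$
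Thus
$$|\nabla G(u)^{-1}F(u)|\le2^{p+3}g(u)\delta^{-3k}h^{p+2}.\tag{13}$$

Now let $x$ be any unit vector, and choose $j$ with $x^Te_j\ge1/p$. If $\ell_j(u,u')>0$, then $|u'-u-re_j/2|\le r/(8p)$. Also, by (8), $|z-(u'-u)|\le\delta^{-3k}r^2=r/(8p)$. Therefore
$$x^Tz(u,u')\ge\frac r{2p}-\frac r{4p}=\frac r{4p}.$$

At such a point $g(u')\ge g(u)/e$. Also $\delta_h/2\le\delta(u')\le3\delta/2$, so $\eta(u')\ge C_1h^{p+2}(3\delta/2)^{-s}$. The integral of $\ell_j^+(u,\cdot)$ is a positive constant times $r^p$. Hence
$$x^T\nabla G(u)^{-1}V_j(u)\ge c_1C_1h^{p+2}g(u)\,\delta^{-s+3k(p+1)}=c_1C_1\,g(u)\delta^{-3k}h^{p+2},$$
where $c_1>0$ depends only on $p$ and $k$.

Take $C_1=2^{p+3}/c_1$. The support function of the convex hull of the vectors $\nabla G(u)^{-1}V_j(u)$ is then at least the right-hand side of (13), in every direction. So this hull contains $-\nabla G(u)^{-1}F(u)$. Multiplying by $\nabla G(u)$ gives the result. $\Box$

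### Appendix D: Proof of Lemma 6

Under (7), the squared distance between two summaries is as follows.

- For two anchors it is at most $4\kappa^2$, so rule (b) holds.
- For an ordinary data set and an anchor it is $5/4-2\kappa^2\Lambda^T\Gamma$, so rule (c) holds exactly.
- For two ordinary data sets it is $2-2\phi(u'-u)+\kappa^2|\Lambda(u)-\Lambda(u')|^2$, and the last term is at most $1/4$.

So, for every $\kappa\le1/4$, two ordinary data sets match if $|u'-u|\le h/(24p)$, and do not match if $|u'-u|\ge h$. As $\kappa\to0$, the indicator that they match converges to $\mathbb I(u'-u\in W)$ unless $\phi(u'-u)=3/8$. For each $u$ this exceptional set of $u'$ is Lebesgue null, because $\phi$ is analytic and not constant.

For integrable $H$ and measurable $\chi:\Omega\to[0,1]$, we have
$$\int H(u)\,\mathbb I\{\xi_\nu(u)\le\chi(u)\}\,\mathrm du\ \longrightarrow\ \int H(u)\chi(u)\,\mathrm du\qquad(\nu\to\infty).\tag{14}$$
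This is immediate when $\chi$ is constant and $H$ is the indicator of a box. It extends to all $H$ by approximation in $L^1$, and then to simple $\chi$ by linearity. For general $\chi$, take $H\ge0$ and bound $\chi$ above and below by simple functions.

We now revisit the three parts of Appendix B, with $h$ and $N$ fixed. The bound for ordinary data sets outside $\Omega_h$ holds for every $\nu\ge4$, with the same proof. The anchors contribute at most $C\,\mathrm E\{\delta(U)^{-k};\text{anchor}\}$, as before. By (14) this converges to $C\,\mathrm E\{\eta(U)\delta(U)^{-k}\}\le Ch^{p+2}$.

For the remaining part, fix $u\in\Omega_h$ and consider the ordinary summary at $u$. It matches an anchor at $u'$ exactly when $\xi_\nu(u')$ lies in one of the intervals
$$\Big(\frac{\eta(u')}{2p}(j-1),\ \ \frac{\eta(u')}{2p}\{j-1+\lambda_j(u)\ell_j^+(u,u')\}\Big],\qquad j=1,\dots,2p.$$
A data set at $u'$ is ordinary exactly when $\xi_\nu(u')>\eta(u')$. So (14) and dominated convergence give
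$$\mathrm E\{H(U);\text{match}\}\longrightarrow\mathrm E\{H(U)w(u,U)\}\qquad\text{whenever }\mathrm E|H(U)|<\infty.$$

Take $H(U)$ to be $1$, $\mathrm E(\theta\mid U)$ and $\mathrm E(|\theta|^2\mid U)$ in turn. This shows that the acceptance probability $a_\nu(u)$ converges to $a(u)>0$, and that $b$ and $\sigma^2$ converge to their values under the matching rule. By (1), so does the conditional loss at $u$.

By (3) this loss is at most $2|\theta_*|^2+4\delta_h^{-2k}$, for all $\nu$ and all $u\in\Omega_h$. Its integral against $g$ over $\Omega_h$ bounds the remaining part, and converges by dominated convergence. As $\rho=0$ and $\Delta=0$, Appendix B shows that the limit is at most $C/(Nh^p)$. Thus
$$\limsup_{\nu\to\infty}R_N\le Ch^{p+2}+C/(Nh^p).$$

Finally, $\bar a\ge\int_{\Omega_h}a_\nu g-\Pr(\text{anchor})$. The right-hand side converges to $\int_{\Omega_h}ag-\mathrm E\,\eta(U)\ge ch^p-h^{p+1}$. Adjusting the constants gives the lemma. $\Box$

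### Appendix E: Upper Bounds in Theorems 2 and 4

In both cases the summary is $U$ and $\Delta=0$.

For Theorem 2(iii), apply Lemma 4 with $\eta=0$ and $W$ the ball of radius $h$. The bound (13) still holds, and with (10) it gives $|\rho(u)|\le C\delta(u)^{-4k}h^2$. Hence $\int_{\Omega_h}|\rho|^2g\le Ch^4$. There are no anchors, so Appendix B shows that the term $Ch^{p+2}$ in (6) can be replaced by $Ch^4$.

For Theorem 4, take $h=N^{-1/(2+p)}$. It is enough to consider large $N$. If the observed position $u$ is in $\Omega_h$, the accepted positions fill a ball of radius $h$ that lies within $2h$ of $u$. By (8),
$$\tilde a\ge cg(u)h^p,\qquad|b|\le2h\,\delta(u)^{-2k},\qquad Q\le Ch^{-p}\int_{|u'-u|\le2h}q(u')\,\mathrm du'.$$
Apply (2) conditionally on $s_{\rm obs}$ and integrate. These data sets contribute at most $Ch^2+C/(Nh^p)$.

For the other data sets, use $|\hat\theta_N|^2\le|\theta_*|^2+\sum_{i=1}^N|\theta_i|^2$, where the right-hand side is independent of $Y$. Their contribution is at most $CN\,\mathrm E\{\delta(U)^{-k};\delta(U)<\delta_h\}$, which is $O(N^{-1})$ by Condition 1(ii). $\Box$
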